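# The Price of Design-Based, Anytime-Valid Causal Inference on Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Managers want conclusions that hold for the customers who actually entered an experiment, whenever it is stopped. We determine the worst-case cost of this requirement relative to adaptive experiments on i.i.d. customers. Treatments and outcome values are finite, and every unit's potential outcomes belong to a known but otherwise arbitrary class. Suppose that, for every population on this class, an adaptive experiment with $n$ i.i.d. units estimates each of $m$ average effects within $\epsilon$, at regret at most $R$. We construct a design that mixes with any bandit algorithm and gives exact, simultaneous $1-\alpha$ confidence sequences for every fixed sequence of units. Their half-widths reach $2\epsilon$ after $O(n\log(2m/\alpha))$ expected exploratory assignments, and the reward forgone by then is $O((R+\sqrt n)\log(2m/\alpha))$. If outcomes are binary and the i.i.d. estimates are simultaneously accurate, $O(n^2)$ assignments give half-width $9\epsilon$ at a fixed level, however large $m$ is. At fixed precision, both sample sizes are optimal in the worst case. For large $n$ and $n^{12}\le m\le 2^n$, we exhibit a class on which $O(n)$ i.i.d. units suffice but every design-based procedure needs $\Omega(n\log m)$. For selecting a nearly best treatment, the cost can instead be exponential.

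## 1 Introduction

Companies often test many prices, doses or product variants in one experiment. They use multi-armed bandit algorithms to steer customers away from poor options, and they monitor the results so that they can stop early. The most efficient methods for such experiments usually assume that customers are independent draws from a super-population. Early observations can then tell the experimenter where later ones will be informative. For instance, if each customer buys at every price below a personal threshold, noisy binary search learns the demand at $K$ prices from order $\log K$ customers.

Real arrivals need not behave this way. Early adopters differ from late ones, and the mix of customers changes with the day of the week. Liang and Bojinov (2023) therefore take a design-based view, in which potential outcomes are fixed and the target is the average treatment effect (ATE) among the units seen so far. Their Mixture Adaptive Design (MAD) occasionally replaces the bandit's choice by a uniformly random one, which yields a shrinking asymptotic confidence sequence.

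Uniform exploration, however, gives up the gains of adaptive search. In the pricing example it needs order $K$ assignments. It is unclear in general whether such a loss belongs to the MAD or to the design-based view itself. The past need not predict the future, and a customer who has left cannot be examined again once we learn which treatment would have been informative. We therefore ask: *how much of what an adaptive experiment achieves in a super-population can be achieved for an arbitrary sequence of units, under continuous monitoring?*

### 1.1 Our Contributions

We answer this question for finitely many treatments and outcome values, under any known restriction on individual potential outcomes. The benchmark is any adaptive experiment on $n$ i.i.d. units whose guarantees hold for all populations obeying the restriction.

First, we give one design that inherits both the precision and the regret of the benchmark. For $m$ effects at level $\alpha$, it loses a factor of order $\log(2m/\alpha)$ in sample size and regret, with an additional $\sqrt n$ term in the regret (Theorem 1). It mixes with any bandit algorithm and does not need that algorithm's assignment probabilities. Restarting it gives shrinking confidence sequences under decaying exploration whenever the benchmark precision tends to zero (Theorem 2).

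Second, if the benchmark is simultaneously accurate and outcomes take $b$ values, the factor $\log m$ can be replaced by $n\log b$, at a constant loss in precision (Theorem 3). For binary outcomes, giving up the super-population at most *squares* the sample size.

Third, both sample-size bounds are sharp up to constants at fixed precision, for $n^{12}\le m\le2^n$ (Theorem 4).

Finally, no such conversion exists for choosing a treatment. There the gap can be exponential, even with data-dependent stopping (Theorem 5).

Section 2 reviews related work and Section 3 gives the setting. Section 4 defines the design, Section 5 states its guarantees and limits, and Section 6 discusses its inputs. Section 7 concludes. The theorems are proved in the Appendix.

## 2 Background and Related Work

### 2.1 Inference and Exploration in Bandit Experiments

Simchi-Levi and Wang (2023) characterize the trade-off between regret and ATE precision for unstructured stochastic bandits. Wang et al. (2025) study its design-based counterpart using the MAD, and Li and Zhao (2026) develop design-based theory for adaptive experiments. Abbasi-Yadkori et al. (2018) compare stochastic and adversarial best-arm identification without structure. These works do not compare the two frameworks over general classes of potential outcomes.

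The closest result is due to Okoroafor et al. (2023). For monotone responses on $K$ ordered treatments, they estimate the running mean curve of an arbitrary sequence with $\Theta(\epsilon^{-3}\log K)$ units. This matches the i.i.d. rate (Karp and Kleinberg 2007; Meister and Nietert 2021). We borrow their idea of placing exponential weights on accumulated interval widths. Their argument relies on monotonicity, and Theorem 4 shows that equality of the two rates does not hold in general.

Our one-step optimization follows *exploration by optimization* (Lattimore and Szepesvári 2020; Lattimore and György 2021). Foster et al. (2022) use that method to relate adversarial regret to a convexified stochastic problem. Chen and Rakhlin (2025) extend it to estimation in changing environments. Their target is attached to a constraint set fixed in advance, whereas ours is a running average of freely varying units.

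The scores in our design are Le Cam–Birgé tests, as used for linear functionals by Donoho and Liu (1991) and Juditsky and Nemirovski (2009). Polyanskiy and Wu (2019) relate i.i.d. and fixed populations for one functional under a fixed observation mechanism. Here there are many functionals, and the benchmark chooses its observations adaptively.

### 2.2 Anytime-Valid Inference

**Definition 1 (Simultaneous Confidence Sequence).** Intervals $C_{j,t}$ form a simultaneous $1-\alpha$ confidence sequence (CS) for targets $\bar\tau_{j,t}$ if
$$\mathbb P(\bar\tau_{j,t}\in C_{j,t}\text{ for all }j\text{ and all }t\ge1)\ge1-\alpha .$$

Howard et al. (2021) give exact CSs for the running ATE when assignment probabilities are bounded below. Waudby-Smith et al. (2022) remove the uniform lower bound. These constructions analyze a given design by inverse probability weighting. We choose the design and the estimator together, so that a treatment's mean can be bounded tightly even if that treatment is rarely assigned.

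## 3 Problem Setting

Let $\mathcal W$ be a finite set of treatments and $\mathcal O\subset[0,1]$ a finite set of outcome values. Unit $t$ has potential outcomes $y_t:\mathcal W\to\mathcal O$. It receives one treatment $W_t$ and reveals $Y_t=y_t(W_t)$.

Every $y_t$ belongs to a known class $\mathcal Y\subseteq\mathcal O^{\mathcal W}$. The class may be unrestricted, or may express monotonicity, additivity or any other property of an individual unit. The sequence $y_1,y_2,\ldots$ is fixed and otherwise arbitrary.

The manager specifies unit-level effects $\tau_1,\ldots,\tau_m:\mathcal Y\to[-1,1]$, such as $\tau_j(y)=y(w_j)-y(w_0)$.

**Definition 2 (Average Effects at Time $t$).**
$$\bar\tau_{j,t}=\frac1t\sum_{i=1}^t\tau_j(y_i).$$

### 3.1 The Super-Population Benchmark

For a distribution $\nu$ on $\mathcal Y$, let $\nu_w$ be the law of $y(w)$, let $\mu_w(\nu)$ be its mean, and let $\tau_j(\nu)=\mathbb E_\nu\tau_j(y)$. A super-population experiment draws units i.i.d. from $\nu$ and assigns treatments by any randomized adaptive rule.

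**Assumption 1 (An $(n,\epsilon,R)$ Benchmark).** For an integer $n\ge1$ and numbers $\epsilon>0$ and $R\ge0$, there is a super-population experiment with $n$ units and estimators $\hat\theta_j$ such that, for every $\nu$ on $\mathcal Y$ and every $j$,
$$\mathbb P_\nu\big(|\hat\theta_j-\tau_j(\nu)|\le\epsilon\big)\ge0.9,\qquad
\mathbb E_\nu\sum_{i=1}^n\Big(\max_w\mu_w(\nu)-\mu_{W_i}(\nu)\Big)\le R .$$

The benchmark need only be accurate for one effect at a time and at one sample size. Taking $R=n$ removes the regret condition.

## 4 The Certified Mixture Design

Fix $\delta\in(0,1/2]$ and put $\lambda=\delta/(4n\epsilon)$. At each time a bandit algorithm $\mathcal A$ proposes a treatment $A$. We draw an independent $Z\sim\text{Bernoulli}(\delta)$. If $Z=0$ we assign $W=A$, and if $Z=1$ we draw $W$ from an exploration distribution $\pi$. Write $X=\bot$ in the first case and $X=(W,Y)$ in the second.

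A *plan* consists of $\pi$ and real-valued scores $g_j^+(X)$ and $g_j^-(X)$ for each effect. Given a plan, define
$$\hat\ell=\frac{\delta-Z}{1-\delta}\,Y,\qquad
\xi_0=\frac{\hat\ell}{\sqrt n}-\frac{\delta R}{n^{3/2}}-\frac{2\delta}{n},\qquad
\xi_j=\frac{g_j^+(X)+g_j^-(X)}2-\frac{\delta}{4n}\quad(j\ge1).$$
The variable $\hat\ell$ estimates the reward lost by overriding $\mathcal A$. Thus $\xi_0$ measures loss in excess of its budget, and $\xi_j$ will measure excess width for effect $j$. Let $\mathbb E_y$ denote expectation over the assignment of a unit with potential outcomes $y$.

**Definition 3 (Certified Mixture Design, CMD).** At time $t$, let $q_0,\ldots,q_m$ be probabilities with $q_j\propto\exp(\sum_{i<t}\xi_{j,i})$. After seeing $A_t$, use any plan such that, for every $y\in\mathcal Y$,
$$\mathbb E_y\exp\{\pm\lambda\tau_j(y)-g_j^\pm(X)\}\le1\quad\text{for }j=1,\ldots,m\text{ and both signs},\tag{1}$$
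$$\sum_{j=0}^m q_j\,\mathbb E_y e^{\xi_j}\le1.\tag{2}$$

Condition (1) certifies the confidence limits. Condition (2) directs exploration toward the effects whose intervals are currently widest, while controlling lost reward. Lemma A.2 shows that a plan always exists under Assumption 1, and that finding one is a convex program.

Let $g^\pm_{j,i}$ be the realized scores at time $i$, and let $L=\log(5m/\alpha)$. The estimator and half-width are
$$\hat\tau_{j,t}=\frac1{2\lambda t}\sum_{i=1}^t(g^+_{j,i}-g^-_{j,i}),\qquad
\hat V_{j,t}=\frac1{\lambda t}\Big\{L+\frac12\sum_{i=1}^t(g^+_{j,i}+g^-_{j,i})\Big\}.$$

## 5 Theoretical Guarantees of the CMD

### 5.1 Inferential Guarantees

**Theorem 1.** *Under Assumption 1, the CMD is well defined for every algorithm $\mathcal A$ and every $\delta\in(0,1/2]$. For every sequence in $\mathcal Y$ and every $\alpha\in(0,1)$, with probability at least $1-\alpha$, the following hold for all $t\ge1$ and all $j$:*
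$$|\hat\tau_{j,t}-\bar\tau_{j,t}|\le\hat V_{j,t}\le\epsilon\Big(1+\frac{8nL}{\delta t}\Big),\tag{3}$$
$$\sum_{i=1}^t\{y_i(A_i)-Y_i\}\le\frac{\delta t}{n}(R+4\sqrt n)+2L\sqrt n.\tag{4}$$

The proof is in Appendix A. Once $\delta t$ reaches $8nL$, every half-width is at most $2\epsilon$, and the forgone reward is then $O(L(R+\sqrt n))$. As $t$ grows, the width bound tends to $\epsilon$ itself.

The CMD cannot simulate the benchmark, because there is no stable population to search. We instead extract from the benchmark, for each hypothetical population, one inexpensive allocation that would *verify* that population's effects. A separation argument turns these allocations into a single plan that works for whichever unit arrives next.

We next let the precision improve and the exploration rate decay. Put
$$L_t=L+2\log(2+\log_2t),\qquad N_t=\lfloor t\delta_t/(8L_t)\rfloor .$$

**Theorem 2.** *Suppose Assumption 1 holds with $(n,\epsilon_n,n)$ for every $n\ge1$, and set $\epsilon_0=1$. Let $\delta_t\in(0,1/2]$ be deterministic and nonincreasing. For any $\mathcal A$, there is a design that overrides $\mathcal A$ at time $t$ with probability at most $\delta_t$ and has, for every sequence in $\mathcal Y$, a simultaneous $1-\alpha$ CS of half-width at most*
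$$\max\{8\epsilon_{N_t},\ 4/\sqrt t\}.$$
*If also $\epsilon_n\to0$, $t\delta_t/\log\log t\to\infty$ and $\bar\tau_{j,t}$ has a nonzero limit, then the interval for effect $j$ eventually excludes zero almost surely.*

The proof is in Appendix B. No regularity of $\epsilon_n$ is needed. At every time, the design competes with a super-population experiment tailored to $N_t$ units.

The number of effects can be enormous, for example when every combination of product features is of interest. The next result removes the dependence on $m$.

**Theorem 3.** *Suppose $|\mathcal O|=b$ and the benchmark in Assumption 1 satisfies $\mathbb P_\nu(\max_j|\hat\theta_j-\tau_j(\nu)|\le\epsilon)\ge0.9$ for every $\nu$. Let $L'=2n\log b+\log(7/\alpha)$. For every $\mathcal A$, $\delta\in(0,1/2]$ and sequence in $\mathcal Y$, a CMD run on a fixed subset of the effects yields a simultaneous $1-\alpha$ CS for all $m$ effects, with half-width*
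$$\epsilon\Big(8+\frac{16nL'}{\delta t}\Big).$$

The proof, in Appendix C, uses the minimum-distance idea of Yatracos (1985). For binary outcomes and fixed $\alpha$ and $\delta$, half-width $9\epsilon$ is reached after $O(n^2)$ units.

### 5.2 Regret Guarantees

Inequality (4) compares the CMD with the proposals of $\mathcal A$. To obtain a regret bound, update $\mathcal A$ only when $Z_t=0$, and carry an overridden proposal forward to the next unit.

**Corollary 1.** *Suppose Assumption 1 holds and $\mathcal A$ has expected regret at most $B(t)\ge0$ on every fixed sequence of at most $t$ units from $\mathcal Y$. With these updates, the CMD satisfies*
$$\max_w\mathbb E\sum_{i=1}^t\{y_i(w)-Y_i\}\le2B(t)+\frac{\delta t}n(R+2\sqrt n)+\sqrt n\log(m+1).$$

There is a simple converse. Suppose a design has error at most $\epsilon$ with probability $0.95$, and expected regret at most $R$, on every fixed sequence of $T$ units. By Hoeffding's inequality, it is a $(T,\epsilon+3/\sqrt T,R)$ benchmark.

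Hence, for every class $\mathcal Y$, the two frameworks have the same worst-case trade-off among sample size, precision and regret, up to constants, the factor $L$, these square-root terms and the bandit's own regret.

### 5.3 Sharpness and Limits

Since Assumption 1 concerns one effect at a time, the factor $\log m$ might appear to be only a multiplicity correction. In fact, it is needed even against a simultaneously accurate benchmark.

**Theorem 4.** *There are absolute constants $c_0>0$ and $n_0$ with the following property. For all integers $n\ge n_0$ and $n^{12}\le m\le2^n$, there is a class $\mathcal Y$ with binary outcomes and $m$ effects, each a contrast of two treatments, such that:*

*(a) For every $\epsilon\in(0,1)$, a super-population experiment with at most $C_\epsilon n$ units estimates all effects simultaneously within $\epsilon$, with probability at least $0.9$ under every $\nu$. The constant $C_\epsilon$ depends only on $\epsilon$.*

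*(b) For every design, stopping time $S\le c_0n\log_2m$ and estimator, there is a fixed sequence in $\mathcal Y$ on which $\max_j|\hat\tau_j-\bar\tau_{j,S}|\ge1/2$ with probability at least $3/4$.*

The proof is in Appendix D. Taking $m=2^n$ shows that the square in Theorem 3 cannot be improved.

The construction has a chain of clues that must be read alternately from two kinds of customers. In a super-population both kinds are always available. If they arrive in sorted order, the experimenter can switch between them only once.

A manager may want only to name a good treatment. Call a treatment *$\epsilon$-best* if its mean is within $\epsilon$ of the largest. In the design-based setting, means are taken over the units seen at the stopping time.

**Theorem 5.** *For every $K\ge10^5$, there is a class with $3K+1$ treatments and five outcome values such that:*

*(a) For every $\epsilon\in(0,1)$, a super-population experiment with $O(\log K+\epsilon^{-2})$ units returns an $\epsilon$-best treatment with probability at least $0.9$ under every $\nu$.*

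*(b) Every procedure that stops within $K/40$ units returns a $1/300$-best treatment with probability less than $2/3$ on some fixed sequence.*

The proof is in Appendix E. Efficient super-population *estimation* therefore always has a design-based counterpart, while efficient *selection* need not.

## 6 Recommendations for Setting $(n,\epsilon,R)$

The CMD needs only the three numbers $(n,\epsilon,R)$, and never runs the benchmark. They can be read from any super-population guarantee that holds for all distributions on $\mathcal Y$.

They can also be verified directly. Define
$$D_\pi(\nu,\nu')=\sum_w\pi(w)\sum_o\Big(\sqrt{\nu_w(o)}-\sqrt{\nu'_w(o)}\Big)^2 .$$
The proof of Theorem 1 uses Assumption 1 only to obtain, for each $\nu$, a distribution $\pi$ satisfying
$$\max_w\mu_w(\nu)-\sum_w\pi(w)\mu_w(\nu)\le R/n\tag{5}$$
and, for all $j,\nu^+,\nu^-$,
$$\tau_j(\nu^+)-\tau_j(\nu^-)\le2\epsilon\{1+2n(D^++D^-)\},\qquad D^\pm=D_\pi(\nu,\nu^\pm).\tag{6}$$

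*Example 1: Monotone responses.* Let $\mathcal W=[K]=\{1,\ldots,K\}$, let $\mathcal Y$ consist of nondecreasing functions, and let $\tau_j(y)=y(j)$. Fix $\epsilon\le1$ and $\nu$. Group the treatments into intervals according to $\lfloor\mu_w(\nu)/\epsilon\rfloor$. Let $\pi$ be uniform on the endpoints of these intervals, of which there are at most $4/\epsilon$.

Suppose $j$ lies in the interval $[l,u]$. Monotonicity and the Hellinger bound on total variation give
$$\tau_j(\nu^+)-\tau_j(\nu^-)\le\mu_u(\nu^+)-\mu_l(\nu^-)\le\epsilon+\sqrt{4D^+/\epsilon}+\sqrt{4D^-/\epsilon}\le2\epsilon+\frac{2(D^++D^-)}{\epsilon^2}.$$
Thus (5) and (6) hold with $R=n=\lceil\epsilon^{-3}\rceil$. The CMD reaches half-width $2\epsilon$ when $\delta t$ is of order $\epsilon^{-3}\log(5K/\alpha)$. This recovers the rate of Okoroafor et al. (2023), as an exact CS that runs alongside any bandit algorithm.

## 7 Conclusion

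For estimating average effects, the assumption of i.i.d. arrivals can be removed at a cost in sample size of order $\log m$. For binary outcomes and simultaneously accurate benchmarks, the sample size at most squares. Both costs are unavoidable in the worst case, while selecting a treatment can cost exponentially more.

Our guarantees require a known finite outcome set and a class $\mathcal Y$ that contains every unit. They transfer worst-case guarantees, rather than instance-dependent ones. The convex program grows with $|\mathcal Y|$ and $m$, so efficient implementation for large classes remains open.

## References

Abbasi-Yadkori, Y., Bartlett, P., Gabillon, V., Malek, A. and Valko, M. (2018). Best of both worlds: Stochastic & adversarial best-arm identification. *COLT*.

Chen, F. and Rakhlin, A. (2025). Decision making in changing environments: Robustness, query-based learning, and differential privacy. arXiv:2501.14928.

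Donoho, D. and Liu, R. (1991). Geometrizing rates of convergence, II. *Annals of Statistics*.

Foster, D., Rakhlin, A., Sekhari, A. and Sridharan, K. (2022). On the complexity of adversarial decision making. *NeurIPS*.

Howard, S., Ramdas, A., McAuliffe, J. and Sekhon, J. (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. *Annals of Statistics*.

Juditsky, A. and Nemirovski, A. (2009). Nonparametric estimation by convex programming. *Annals of Statistics*.

Karp, R. and Kleinberg, R. (2007). Noisy binary search and its applications. *SODA*.

Lattimore, T. and György, A. (2021). Mirror descent and the information ratio. *COLT*.

Lattimore, T. and Szepesvári, C. (2020). Exploration by optimisation in partial monitoring. *COLT*.

Li, X. and Zhao, A. (2026). Design-based theory for causal inference from adaptive experiments. arXiv:2602.21998.

Liang, B. and Bojinov, I. (2023). An experimental design for anytime-valid causal inference on multi-armed bandits. arXiv:2311.05794.

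Meister, M. and Nietert, S. (2021). Learning with comparison feedback: Online estimation of sample statistics. arXiv:2101.04176.

Okoroafor, P., Gupta, V., Kleinberg, R. and Goh, E. (2023). Non-stochastic CDF estimation using threshold queries. arXiv:2301.05682.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Simchi-Levi, D. and Wang, C. (2023). Multi-armed bandit experimental design: Online decision-making and adaptive inference. *AISTATS*.

Wang, Z., Hong, H., Li, C., Li, H., Zhang, Z. and Wang, H. (2025). Design-based bandits under network interference: Trade-off between regret and statistical inference. *NeurIPS*.

Waudby-Smith, I., Wu, L., Ramdas, A., Karampatziakis, N. and Mineiro, P. (2022). Anytime-valid off-policy inference for contextual bandits. arXiv:2210.10768.

Yatracos, Y. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*.

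---

# SUPPLEMENTARY MATERIAL

## A Proof of Theorem 1

We first extract the verifying allocations from the benchmark.

**Lemma A.1.** *Under Assumption 1, every $\nu$ admits a $\pi$ satisfying (5) and (6).*

*Proof.* Let $\pi(w)$ be the expected fraction of units that the benchmark assigns to $w$ under $\nu$. Then (5) is its regret guarantee. The chain rule gives
$$\mathrm{KL}(\mathbb P_\nu\|\mathbb P_{\nu'})=n\sum_w\pi(w)\,\mathrm{KL}(\nu_w\|\nu'_w).$$

Let $M_j$ be a median of $\hat\theta_j$ under $\nu$. We claim that
$$\mathrm{KL}(\mathbb P_\nu\|\mathbb P_{\nu'})\le1/2\quad\Longrightarrow\quad|\tau_j(\nu')-M_j|\le\epsilon.\tag{7}$$
If $\tau_j(\nu')>M_j+\epsilon$, the event $\{\hat\theta_j\le M_j\}$ has probability at least $1/2$ under $\nu$ and at most $0.1$ under $\nu'$. By data processing, the divergence is then at least $\log(5/3)>1/2$. The other direction is symmetric.

For probability vectors $u,v$ and $\theta\in(0,1)$, Cauchy–Schwarz gives $(\sqrt{u_o}+\sqrt{v_o})^2\le\{(1-\theta)u_o+\theta v_o\}/\{\theta(1-\theta)\}$. Since $\mathrm{KL}\le\chi^2$,
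$$\mathrm{KL}(u\|(1-\theta)u+\theta v)\le\sum_o\frac{\theta^2(u_o-v_o)^2}{(1-\theta)u_o+\theta v_o}\le\frac\theta{1-\theta}\sum_o(\sqrt{u_o}-\sqrt{v_o})^2 .$$

Take $\theta=\{1+2n(D^++D^-)\}^{-1}$. Both populations $(1-\theta)\nu+\theta\nu^\pm$ then satisfy the premise of (7). This includes the case $D^++D^-=0$, where both divergences vanish. Their $j$th effects therefore differ by at most $2\epsilon$. That difference is $\theta\{\tau_j(\nu^+)-\tau_j(\nu^-)\}$, which proves (6). ∎

**Lemma A.2.** *Suppose every $\nu$ admits a $\pi$ satisfying (5) and (6). Then, for every proposal $A$ and all positive probabilities $q_0,\ldots,q_m$, some plan satisfies (1) and (2).*

*Proof.* **Step 1: a plan for a known population.** Fix $\nu$ with full support, and take its $\pi$. We construct scores satisfying (1) for every $y$, with $\mathbb E_\nu e^{\xi_j}\le1$ for every $j\ge0$. Here $\mathbb E_\nu=\sum_y\nu(y)\mathbb E_y$.

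Let $P_y$ be the law of $X$ under $y$, and let $P_\nu=\sum_y\nu(y)P_y$. The support of $P_\nu$ contains that of every $P_y$. Fix $j\ge1$. For a distribution $\omega$ on $\mathcal Y$, put
$$Q_\omega=\sum_y\omega(y)e^{\lambda\tau_j(y)}P_y,\qquad h(\omega)=\sum_x\sqrt{P_\nu(x)Q_\omega(x)}.$$
Choose $\omega$ maximizing $h$, and write $Q$ and $h$ for the resulting values.

The measure $Q$ is positive on the support of $P_\nu$. Otherwise, moving $\omega$ a small fraction $s$ toward $\nu$ would gain order $\sqrt s$ and lose only $O(s)$. We may therefore differentiate toward the point mass at $y$, which gives
$$e^{\lambda\tau_j(y)}\sum_xP_y(x)\sqrt{P_\nu(x)/Q(x)}\le h .$$
Hence $g_j^+=\log h+\frac12\log(Q/P_\nu)$ satisfies (1), and $\mathbb E_\nu e^{g_j^+}=h^2$.

Define the distribution $\nu^+(y)=\omega(y)e^{\lambda\tau_j(y)}/z$, where $z$ is the normalizing constant. Then $Q=zP_{\nu^+}$. Jensen's inequality gives
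$$1/z=\sum_y\nu^+(y)e^{-\lambda\tau_j(y)}\ge e^{-\lambda\tau_j(\nu^+)}.$$
Also $\sum_x\sqrt{P_\nu(x)P_{\nu^+}(x)}=1-\delta D^+/2$. Consequently,
$$\mathbb E_\nu e^{g_j^+}=z(1-\delta D^+/2)^2\le\exp\{\lambda\tau_j(\nu^+)-\delta D^+\}.$$

The same construction with $-\tau_j$ gives $g_j^-$ and $\nu^-$. By Cauchy–Schwarz, (6) and $\lambda=\delta/(4n\epsilon)$,
$$\mathbb E_\nu e^{(g_j^++g_j^-)/2}\le\exp\Big[\frac\lambda2\{\tau_j(\nu^+)-\tau_j(\nu^-)\}-\frac\delta2(D^++D^-)\Big]\le e^{\delta/(4n)}.$$
Thus $\mathbb E_\nu e^{\xi_j}\le1$.

For $j=0$, note that $|\hat\ell|\le1$ and $\mathbb E_\nu\hat\ell^2\le\delta/(1-\delta)\le2\delta$. By (5),
$$\mathbb E_\nu\hat\ell=\delta\Big\{\mu_A(\nu)-\sum_w\pi(w)\mu_w(\nu)\Big\}\le\delta R/n .$$
The inequality $e^x\le1+x+x^2$ for $|x|\le1$ now gives $\mathbb E_\nu e^{\xi_0}\le1$.

**Step 2: convexity.** Write $x\sim y$ if $x=\bot$ or $x=(w,y(w))$ for some $w$. Consider only those $x$ with $x\sim y$ for some $y\in\mathcal Y$. Put $p(\bot)=1-\delta$ and $p(w,o)=\delta\pi(w)$, and change variables to $G_j^\pm(x)=p(x)e^{-g_j^\pm(x)}$. Condition (1) becomes
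$$\sum_{x\sim y}G_j^\pm(x)\le e^{\mp\lambda\tau_j(y)}.$$
Together with $G\ge0$ and the requirement that $\pi$ be a distribution, these inequalities define a compact polytope $\mathcal P$ of pairs $(\pi,G)$.

The left side of (2) becomes
$$F_y(\pi,G)=q_0\mathbb E_ye^{\xi_0}+e^{-\delta/(4n)}\sum_{j\ge1}q_j\sum_{x\sim y}\frac{p(x)^2}{\sqrt{G_j^+(x)G_j^-(x)}}.$$
Interpret a fraction as $0$ if its numerator vanishes, and as $+\infty$ if only its denominator does. The first term is affine in $\pi$. The map $(p,u)\mapsto p^2/u$ is convex and nonincreasing in $u$, and the geometric mean is concave. Hence $F_y$ is nonnegative, convex and lower semicontinuous on $\mathcal P$.

**Step 3: removing the population.** Let $\mathcal K\subset\mathbb R^{\mathcal Y}$ consist of all vectors that dominate $(F_y(\pi,G))_y$ for some $(\pi,G)\in\mathcal P$. This set is nonempty by Step 1. It is convex and closed by Step 2, and it is closed under increasing any coordinate.

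Suppose the all-ones vector is not in $\mathcal K$. Strict separation gives a distribution $\nu$ and $s>0$ such that $\sum_y\nu(y)F_y\ge1+s$ throughout $\mathcal P$. Because $F_y\ge0$, we can mix $\nu$ with a little of the uniform distribution and keep this sum above $1$. The resulting distribution has full support, contradicting Step 1.

So some point of $\mathcal P$ has $F_y\le1$ for all $y$. Since every $q_j$ is positive, $G_j^\pm(x)>0$ wherever $p(x)>0$. Set $g_j^\pm=\log(p/G_j^\pm)$ there, and zero elsewhere. This plan satisfies (1) and (2). ∎

*Proof of Theorem 1.* Lemmas A.1 and A.2 show that the design exists. Conditioning at each step on the past and the proposal, we obtain three kinds of nonnegative supermartingales.

1. By (1), each of the $2m$ processes $\exp\sum_{i\le t}\{\pm\lambda\tau_j(y_i)-g^\pm_{j,i}\}$ is a supermartingale starting at $1$.
2. By (2) and the choice of $q$, the process $\sum_{j=0}^m\exp\sum_{i\le t}\xi_{j,i}$ is a supermartingale starting at $m+1$.
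3. Let $\ell_i=y_i(A_i)-Y_i$. Then $\ell_i-\hat\ell_i=y_i(A_i)(Z_i-\delta)/(1-\delta)$ has conditional mean zero, absolute value at most $1$ and conditional second moment at most $2\delta$. So $\exp\sum_{i\le t}\{(\ell_i-\hat\ell_i)/\sqrt n-2\delta/n\}$ is a supermartingale starting at $1$.

Their sum starts at $3m+2\le5m$. By Ville's inequality, it stays below $e^L$ forever with probability at least $1-\alpha$. On this event every exponent above is at most $L$.

The first family gives $\pm\lambda t\bar\tau_{j,t}\le L+\sum_{i\le t}g^\pm_{j,i}$, which is the first inequality in (3). The second gives
$$\hat V_{j,t}\le\frac1{\lambda t}\Big(2L+\frac{\delta t}{4n}\Big)=\epsilon\Big(1+\frac{8nL}{\delta t}\Big).$$
Finally, add $\sum_{i\le t}\xi_{0,i}\le L$ to the bound from the third process and multiply by $\sqrt n$. This gives (4). ∎

*Proof of Corollary 1.* Conditionally on all the coins $Z_i$, the algorithm runs on a fixed subsequence of units. Since $Z_i$ is independent of $A_i$,
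$$\mathbb E\sum_{i\le t}\{y_i(w)-y_i(A_i)\}=\frac1{1-\delta}\,\mathbb E\sum_{i\le t}(1-Z_i)\{y_i(w)-y_i(A_i)\}\le2B(t).$$
Jensen's inequality applied to the second supermartingale gives $\mathbb E\sum_{i\le t}\xi_{0,i}\le\log(m+1)$. Since $\mathbb E\ell_i=\mathbb E\hat\ell_i$, it follows that
$$\mathbb E\sum_{i\le t}\ell_i\le\frac{\delta t}n(R+2\sqrt n)+\sqrt n\log(m+1).$$
Adding the two displays proves the claim. ∎

## B Proof of Theorem 2

Define
$$\Psi(t)=\max\Big\{\sqrt t,\ \inf_{n\ge0}\epsilon_n\big(t+8nL_t/\delta_t\big)\Big\}.$$
This function is nondecreasing and satisfies $\sqrt t\le\Psi(t)\le t$. The epochs $E_k=\{t:2^{k-1}\le\Psi(t)<2^k\}$, for $k\ge1$, are therefore finite intervals that partition time.

For a nonempty epoch, let $t_k$ be its last element and let $\alpha_k=\alpha/\{k(k+1)\}$. Since $k\le1+\log_2t_k$, we have $\log(5m/\alpha_k)\le L_{t_k}$. Choose $n$ with
$$\epsilon_n(t_k+8nL_{t_k}/\delta_{t_k})<2^k .$$
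During $E_k$, run a fresh CMD with inputs $(n,\epsilon_n,n)$, level $\alpha_k$ and exploration probability $\delta_{t_k}\le\delta_t$. If $n=0$, follow $\mathcal A$ and estimate every effect by zero.

By Theorem 1, with probability at least $1-\alpha_k$, the estimated *sum* of each effect over every initial segment of $E_k$ has error less than $2^k$. Add these estimated sums across epochs and divide by $t$. With probability at least $1-\alpha$, the error at every $t\in E_k$, for every $k$, is at most $2^{k+1}/t\le4\Psi(t)/t$. We use $4\Psi(t)/t$ as the half-width. Taking $n=N_t$ in the infimum gives the stated bound.

Under the additional conditions, $N_t\to\infty$ and so $\Psi(t)/t\to0$. By Borel–Cantelli, almost surely only finitely many epochs violate their bounds, and each of these contributes a finite error. Hence the estimation error and the half-width both tend to zero, which proves the last claim. ∎

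## C Proof of Theorem 3

Let $\Theta=\{(\tau_j(\nu))_{j\le m}:\nu\text{ a distribution on }\mathcal Y\}$, with the maximum norm. Suppose $\theta^1,\ldots,\theta^N\in\Theta$ are pairwise more than $2\epsilon$ apart, and let $\nu^1,\ldots,\nu^N$ be corresponding populations. The events $\{\|\hat\theta-\theta^l\|\le\epsilon\}$ are disjoint.

Given its internal randomness, the benchmark has at most $b^n$ outcome sequences, and each belongs to at most one of these events. Therefore
$$0.9N\le\sum_l\mathbb P_{\nu^l}(\|\hat\theta-\theta^l\|\le\epsilon)\le b^n.$$

Take a maximal such collection, so that it covers $\Theta$ within $2\epsilon$. For every pair $(l,l')$, choose a coordinate attaining $\|\theta^l-\theta^{l'}\|$. Let $J$ be the set of chosen coordinates. Then $5|J|\le5N^2\le7b^{2n}$.

Run the CMD on the effects in $J$. With probability at least $1-\alpha$, at every $t$, its error in the maximum norm $\|\cdot\|_J$ over $J$ is at most $v_t=\epsilon\{1+8nL'/(\delta t)\}$. Center the intervals at the point $\theta^{\hat l}$ nearest to $\hat\tau_t$ in $\|\cdot\|_J$.

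The vector $\bar\tau_t$ lies in $\Theta$, because the empirical distribution of $y_1,\ldots,y_t$ is a distribution on $\mathcal Y$. Choose $\theta^l$ within $2\epsilon$ of it. Then
$$\|\theta^{\hat l}-\theta^l\|=\|\theta^{\hat l}-\theta^l\|_J\le2\|\hat\tau_t-\theta^l\|_J\le2v_t+4\epsilon .$$
Hence $\|\theta^{\hat l}-\bar\tau_t\|\le2v_t+6\epsilon$, which is the stated half-width. ∎

## D Proof of Theorem 4

We use the known rate for noisy search in the following form.

**Lemma D.1.** *Suppose one can draw independent $\mathrm{Bernoulli}(H(x))$ variables at chosen points $x\in[K]$, where $H$ is nondecreasing. For $\eta,\beta\in(0,1)$, one can estimate $H$ uniformly within $\eta$, with probability at least $1-\beta$, from $O(\eta^{-3}\log(2K/\beta))$ draws.*

*Proof.* The draws have the law of outcomes from i.i.d. monotone units $y(x)=\mathbb 1\{U\le H(x)\}$, with $U$ uniform on $[0,1]$. Example 1 estimates their running mean curve within $\eta/2$, except with probability $\beta/2$. Hoeffding's inequality and a union bound place that curve within $\eta/2$ of $H$, except with probability $\beta/2$. ∎

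### D.1 The Class

Let $T=\lfloor c_0n\log_2m\rfloor$, where $c_0\le1$ is fixed in D.3, and let $I=\lceil3\log_2n\rceil$. Then $T\le n^2$ and $n^3\le2^I<2n^3$. Take $n_0$ large enough that $I^3\le n/2$.

A *key array* has entries $k_{c,l}\in[2^l]$ for $c\in[T]$ and $0\le l\le I$. A *box* is a product set of arrays. Its *volume* is its probability under the uniform distribution.

We claim that there are arrays $k(1),\ldots,k(m)$ such that
$$\frac1m\#\{a:k(a)\in B\}\ge0.9\,\mathrm{vol}(B)\quad\text{for every box }B\text{ with }\mathrm{vol}(B)\ge m^{-1/2}.\tag{8}$$
Draw the arrays independently and uniformly. There are at most $2^{T2^{I+1}}\le2^{4n^5}$ boxes. By Chernoff's bound, each violates (8) with probability at most $e^{-\sqrt m/200}\le e^{-n^6/200}$. A union bound proves the claim for large $n$. Fix such arrays, and put $k_{c,I+1}(a)=a$.

A unit is described by a label $a\in[m]$, a cohort $r\in[T]$ and a phase $v\in\mathbb Z_n$. There are two kinds of treatments.

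* A *cohort treatment* $c\in[T]$ has outcome $\mathbb 1\{r\le c\}$.
* A *level-$l$ treatment*, for $1\le l\le I+1$, specifies a cut $c\in[T]$, a password $u\in[2^{l-1}]$, a threshold $x\in\{0,\ldots,m\}$ and a shift $s\in\mathbb Z_n$. Its outcome is
$$\mathbb 1\{\text{the treatment is active},\ k_{c,l-1}(a)=u,\ k_{c,l}(a)\le x\}.$$

Level $I+1$ is always active. A level $l\le I$ is active if $(v+s)\bmod n<l^3$ and the *side condition* holds: $r\ge c$ for odd $l$, and $r\le c$ for even $l$.

Let $\mathcal Y$ be the set of resulting potential outcome functions. For $j\in[m]$, let $\tau_j=\mathbb 1\{a=j\}$. This is the contrast of two level-$(I+1)$ treatments with cut $1$, password $k_{1,I}(j)$, and thresholds $j$ and $j-1$.

### D.2 Proof of Part (a)

Regard $\nu$ as a distribution of $(a,r,v)$.

**Choosing cuts.** Apply Lemma D.1 to the cohort treatments to estimate the distribution function of $r$ within $\epsilon/16$, with failure probability $0.05$. We may take the estimate to be nondecreasing with values in $[0,1]$.

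Let $\mathcal C$ contain $T$ and the first point at which the estimate reaches each positive multiple of $\epsilon/8$. Then $|\mathcal C|\le9/\epsilon$. The mass strictly between consecutive points of $\mathcal C\cup\{0\}$ is at most $\epsilon/4$.

Suppose label $j$ has mass greater than $\epsilon$. Let $c$ be the first point of $\mathcal C$ with $\nu(a=j,r\le c)\ge\epsilon/4$. Then $\nu(a=j,r<c)\le\epsilon/2$, so
$$\nu(a=j,\ r\le c)\ge\epsilon/4\quad\text{and}\quad\nu(a=j,\ r\ge c)\ge\epsilon/4.\tag{9}$$

**Following the keys.** For each $c\in\mathcal C$, start with the password list $\{1\}$ and proceed through $l=1,\ldots,I+1$. For each listed password $u$, estimate
$$F(x)=\nu\big(\text{side condition},\ k_{c,l-1}(a)=u,\ k_{c,l}(a)\le x\big)$$
uniformly within $\epsilon/32$. The side condition is omitted at level $I+1$. Put $x$ on the next list if its estimated increment $F(x)-F(x-1)$ is at least $3\epsilon/16$.

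Suppose all estimates are accurate. Then every increment of at least $\epsilon/4$ is retained, and every retained increment is at least $\epsilon/8$. For fixed $c$ and $l$, different pairs $(u,x)$ describe disjoint events, so each list has at most $8/\epsilon$ entries. We terminate the experiment if a list is longer.

By (9) and induction on $l$, every label of mass greater than $\epsilon$ reaches a final list. At the final level, a positive increment at $x$ equals the mass of label $x$. Report the estimated increment for each retained label, and zero for all others. Every error is at most $\epsilon$.

**Counting units.** For $l\le I$, put $\rho=l^3/n\le1/2$. With a uniformly random shift, the outcome is $\mathrm{Bernoulli}(\rho F(x))$. The maximum of $M=\lceil1/\rho\rceil$ such outcomes has mean
$$H(x)=1-\{1-\rho F(x)\}^M .$$
The derivative of $H$ with respect to $F\in[0,1]$ is at least $(1-\rho)^{1/\rho}\ge1/4$. It therefore suffices to estimate $H$ within $\epsilon/128$ and invert. At level $I+1$, Lemma D.1 applies directly to $F$.

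Give each call at level $l$ failure probability $\epsilon^2/(10^4l^2)$. There are at most $72/\epsilon^2$ calls per level, so these probabilities total less than $0.05$. By Lemma D.1, the number of units is at most a constant depending on $\epsilon$ times
$$\log(2T)+\sum_{l=1}^I l\cdot\frac n{l^3}+\log m=O(n).\qquad\blacksquare$$

### D.3 Proof of Part (b)

Draw one label $a$ uniformly. Let unit $t$ be $(a,t,v_t)$, with independent uniform phases $v_t$. Then $\bar\tau_{j,t}=\mathbb 1\{j=a\}$ at every time, so an estimate with maximum error below $1/2$ identifies $a$. We show that any procedure identifies $a$ with probability at most $1/4$. Averaging then supplies the fixed sequence.

Let $s_t$ be the shift used at time $t$, or zero if no shift is used. The variables $U_t=(v_t+s_t)\bmod n$ are i.i.d. uniform, and independent of $a$ and of the procedure's internal randomness. Call the $U_t$ and that randomness the *coins*.

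**A simulation on an array.** Given the coins, simulate the procedure on a key array $k$ as follows. When it assigns an active level-$l$ treatment, *test* whether $k_{c,l-1}$ equals the password. If the test passes and $l\le I$, *read* $k_{c,l}$. If it passes and $l=I+1$, *abort*.

Unless the simulation aborts, the record of tests and reads determines all outcomes, and hence the procedure's answer. For fixed coins, the arrays producing a given record form a box, and these boxes partition the set of arrays.

We first analyze the simulation on a uniformly random array. Call an entry *known* once it has been read or has passed a test. Given the record so far, an unknown entry is uniform on the values not yet excluded.

Let $N_{c,l}$ be the number of tests of entry $(c,l)$. Call the entry *cracked* if it passes a test while unknown, or if $N_{c,l}>2^{l-1}$. A test of an unknown entry with at most $2^{l-1}$ earlier tests passes with conditional probability at most $2^{1-l}$. Combining this with Markov's inequality gives
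$$\mathbb P\{(c,l)\text{ is cracked}\}\le2^{2-l}\,\mathbb EN_{c,l}.\tag{10}$$

**The effect of arrival order.** We claim that if $(c,l)$ is known, then some $(c,l')$ with $\max(0,l-2)\le l'\le l$ is cracked.

Suppose not. A known, uncracked entry first became known by being read, which required a passed test of the preceding entry. If that entry is also uncracked, it must have been read strictly earlier. Entries with index $0$ are never read. So $l\ge3$, and entries $l-2$, $l-1$ and $l$ were read at strictly increasing times.

Among these three levels, an odd level at some time $t$ is followed by an even level at a time $t'>t$. The side conditions give $t\ge c\ge t'$, a contradiction.

**The final box is usually large.** Let $B$ be the box of the final record, and let $\Sigma=-\log_2\mathrm{vol}(B)$. This is a sum of contributions from the entries.

An entry $(c,l)$ that is known or cracked contributes at most $l$. Any other entry contributes at most $-\log_2(1-2^{-l}N_{c,l})\le2^{1-l}N_{c,l}$. By the claim,
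$$\Sigma\le\sum_{c,l}\Big[(3l+3)\,\mathbb 1\{(c,l)\text{ is cracked}\}+2^{1-l}N_{c,l}\Big].$$

For $l<I$, a test of an entry with index $l$ requires $U_t<(l+1)^3$. Hence $\sum_c\mathbb EN_{c,l}\le T(l+1)^3/n$. There are also at most $T$ tests in total. By (10),
$$\mathbb E\Sigma\le C_0\frac Tn+\frac{12I+14}{n},\qquad C_0=\sum_{l\ge0}(12l+14)(l+1)^32^{-l}<\infty.$$
Set $c_0=1/(40C_0)$. Markov's inequality gives $\mathbb P(\Sigma>\frac12\log_2m)\le0.05+o(1)$ as $n\to\infty$, uniformly in $m$ and the procedure.

An abort makes an entry with index $I$ known. By the claim and (10), its probability is at most $2^{4-I}T\le16/n$.

Call a record *good* if it does not abort and its box has volume at least $m^{-1/2}$. For large $n$, the record on a uniform array is good with probability at least $0.9$.

**Returning to the labels.** For each value of the coins, apply (8) to the good boxes and sum. Averaging over the coins shows that the record on $k(a)$ is good with probability at least $0.81$.

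For fixed coins there are at most $\sqrt m$ good boxes, and each determines one answer. The probability of a good record together with a correct answer is therefore at most $\sqrt m/m$. In total, the procedure identifies $a$ with probability at most $0.19+m^{-1/2}\le1/4$. ∎

## E Proof of Theorem 5

A unit is described by $x\in[K]$ and a function $\sigma:[K]\times\{0,1\}\to\{0,1\}$. The treatments are:

* *products* $(x',s)\in[K]\times\{0,1\}$, with outcome $\frac12\mathbb 1\{x'=x\}+\frac1{24}\sigma(x',s)$;
* *probes* $z\in[K]$, with outcome $\frac1{24}\mathbb 1\{x\le z\}$;
* a *control*, with outcome $\frac1{12}$.

**Part (a).** No probe beats the control, and product $(x',s)$ can beat it only if $\nu(x=x')>1/12$. Apply Lemma D.1 to the probes with $\eta=1/96$ and $\beta=0.05$. Keep the values whose estimated mass is at least $1/16$. With $O(\log K)$ units, this gives at most $24$ values, including all those of mass above $1/12$.

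Estimate the means of the corresponding products within $\epsilon/2$, with total failure probability $0.05$. This takes $O(\epsilon^{-2})$ units. Return the empirical best among these products and the control.

**Part (b).** Let $T=\lfloor K/40\rfloor$. Draw $x_0,x_1,\ldots$ uniformly without replacement from $[K]$. Independently, draw fair bits $\beta(x')$ for all $x'\in[K]$. For $2^e\le t<2^{e+1}$, give unit $t$ the value $x=x_e$ and
$$\sigma(x',s)=\mathbb 1\{s=\beta(x'),\ x'\notin\{x_0,\ldots,x_e\}\}.$$

At any time $t$, either the current value $x_e$ or the preceding one has frequency at least $1/3$. The best running mean is therefore at least $1/6$. A $1/300$-best treatment has mean above $1/8$, so it is a product $(x_e,s)$ whose value $x_e$ has frequency above $1/6$. In particular, $t/6<2^e\le t$.

If $e=0$, then $t\le5$. Given its internal randomness, a procedure has at most $5^5$ possible answers by that time. It thus succeeds in this way with probability at most $5^5/K$.

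If $e\ge1$, product $(x_e,\beta(x_e))$ exceeds product $(x_e,1-\beta(x_e))$ in running mean by
$$\frac{2^e-1}{24t}\ge\frac{2^e}{48t}>\frac1{288}.$$
Success therefore requires $s=\beta(x_e)$.

The bit $\beta(x_e)$ affects an observed outcome only if a product $(x_e,\cdot)$ is assigned before time $2^e$. Given $x_0,\ldots,x_{e-1}$ and the history before that time, $x_e$ is uniform on $K-e\ge K/2$ values. The probability that such an assignment occurs for some $e$ with $2^e\le T$ is at most $\sum_{2^e\le T}2^{e+1}/K\le4T/K$.

Given all the $x_e$, the internal randomness and the stopped history, a bit that has affected no observed outcome is still fair. The success probability is consequently at most
$$\frac12+\frac{4T}K+\frac{5^5}K<\frac23 .$$
Averaging over the construction gives a fixed sequence with the same bound. ∎
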